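# Convergence of an inertial ADMM with multilinear coupling constraints without bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial ADMM with a scaled multiplier of Hien and Papadimitriou on problems with a *multilinear coupling constraint* and conic block constraints. Such problems may have no solution, and their blocks may diverge, as in low-rank tensor approximation and matrix completion. For every start that is better than the zero factorization, we prove that the normalized blocks converge with finite length. Either the whole sequence converges, or the product of the block norms has exact order $k^{1/(\ell+2)}$ for a rational $\ell>0$. We then add a relaxation that is inactive while this product stays below a chosen radius. With it, the auxiliary variable, the multiplier and the fitted model converge in both cases, to a point that is asymptotically stationary (up to the usual bias when the multiplier is scaled). No boundedness of the iterates, constraint qualification or genericity of the data is assumed.

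## 1 Introduction

This paper concerns the problem

$$
\min_{x=(x_1,\dots,x_s),\ y\in\mathbb R^m}\ G(y)\qquad\text{subject to}\qquad h(x)+\mathcal By=0,\quad x_i\in\mathcal C_i\ \ (i=1,\dots,s),\tag{1}
$$

where $s\ge2$ and $\mathcal B:\mathbb R^m\to\mathbb R^q$ is linear. The following assumption is in force throughout.

**Assumption 1.**

- (i) $h:\mathbb R^{n_1}\times\dots\times\mathbb R^{n_s}\to\mathbb R^q$ is multilinear. Each $\mathcal C_i$ is a closed semialgebraic cone, not necessarily convex.
- (ii) $\sigma_{\mathcal B}:=\lambda_{\min}(\mathcal B\mathcal B^\top)>0$.
- (iii) $G$ is $L_G$-smooth and coercive, and it is semialgebraic or real analytic.

Nothing here confines $x$. With $\mathcal B=-I$, examples include:

- matrix factorization, $h(U,V)=UV$, with or without sign and sparsity constraints;
- CP tensor decomposition, $h(x)=\sum_{j=1}^r x_{1j}\otimes\dots\otimes x_{sj}$, where $x_{ij}$ is column $j$ of $x_i$;
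- any tensor network, and any of these maps followed by a sampling operator, as in matrix and tensor completion.

Hien and Papadimitriou [10] introduced iADMMn, an inertial ADMM for a class of problems that contains (1). It scales the multiplier $\omega$ by a factor $\tau_1$ before the ascent step. Their global convergence theorem assumes that $(x^k,y^k,\omega^k)$ is bounded and that $\tau_1=1$, and they ask whether several limit points can occur when $\tau_1\ne1$.

Boundedness, or a coercivity hypothesis that implies it, is also needed in [2,8] and for the block methods of [1,19]. The recent ADMM analysis [16] obtains whole-sequence convergence from the Kurdyka–Łojasiewicz (KŁ) property at a primal cluster point. In [20], terms added to the objective keep the factors in a compact set. For the gradient method with small steps, Josz [12] derives bounded iterates from bounded continuous trajectories. All these results require or produce a limit point. For (1), even a minimizing sequence may have none: the tensors without a best low-rank approximation can form a set of positive volume [4], and the factors then diverge [13].

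Unbounded trajectories are better understood in continuous time. Kurdyka, Mostowski and Parusiński [14] proved Thom's gradient conjecture. Grandjean [9] showed that unbounded gradient trajectories of semialgebraic functions converge in direction, and Do, Jentzen and Kuckuck [5] extended this to all o-minimal structures. See also the preprint [17] on non-oscillation. These theorems concern gradient flows, which iADMMn need not follow. Its steps are inverse Lipschitz constants, its inertia and the ratios of its block steps may fluctuate forever, it projects onto nonconvex sets, and it contains an ascent step.

In this paper we describe the iteration whether or not it is bounded.

- Theorem 1 applies to iADMMn itself. The directions $x_i^k/\|x_i^k\|$ converge, and a divergent run follows an exact power law.
- Theorem 2, our main result, applies after a small modification. We damp the update of $(y,\omega)$ when $\prod_i\|x_i^k\|$ is large. Then $y^k$, $\omega^k$ and $h(x^k)$ converge for all data, even if $x^k$ diverges.
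- In particular, the method computes a best border-rank approximation of any tensor from every sufficiently good start (Section 4).

The exponent $\ell$ and the control function in the proof of Theorem 1 are adapted from [14]. Relaxation of ADMM goes back to [7]; see [18] for the nonconvex case. The new ingredients are a descent inequality for the angular part of the inertial primal–dual step (Proposition 4), and a relaxation that makes $(y,\omega)$ move on the same scale as the directions.

Section 2 collects the geometric tools and defines stationarity. Section 3 contains the algorithm and its analysis. Section 4 gives applications, and Section 5 concludes.

**Notations.** We write $[s]=\{1,\dots,s\}$, $\mathcal C=\prod_i\mathcal C_i$, $z=(y,\omega)$, $\Delta x^k=x^k-x^{k-1}$, and

$$N(x)=\prod_{i=1}^s\|x_i\|,\qquad \theta_i=x_i/\|x_i\|,\qquad\text{so that}\qquad h(x)=N(x)\,h(\theta).$$

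The regular normal cone is $\widehat{\mathcal N}$. Constants $C,c>0$ may change from line to line and may depend on the run, but not on $k$. We write $f_k\asymp g_k$ if $cg_k\le f_k\le Cg_k$ for large $k$.

## 2 Preliminaries

### 2.1 Definable functions and inequalities at infinity

*Definable* means globally subanalytic. Semialgebraic sets are definable, and so are the restrictions of $G$ and $\nabla G$ to closed balls. We use the following standard facts [6].

- **(D1)** Definability is preserved by first-order constructions. Definable subsets of $\mathbb R$ are finite unions of points and intervals. A definable family of nonempty sets has a definable selection.
- **(D2)** In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals on which the function is $C^1$ and monotone. Hence, for a definable family of curves $\pi_a$ in a bounded set, $\int\|\pi_a'\|$ is bounded independently of $a$.
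- **(D3)** Near $0^+$ and near $\infty$, a definable function of one variable has a Puiseux expansion, which can be differentiated termwise.
- **(D4)** If $I_N\subset\mathbb R$ is a definable family, then for large $N$ it is a disjoint union of a fixed number of points and open intervals. Their endpoints are definable functions of $N$, or $\pm\infty$.

An inequality holds *along curves* in a set if it holds on every definable curve in that set, at all but finitely many parameter values. The first lemma is a form of the Łojasiewicz inequality (compare [3]).

**Lemma 1.** Let $f$, $g\ge0$ and $\pi$ be definable on a set $Z$, where $\pi$ is vector valued and bounded. Suppose that $|f'|\le g\|\pi'\|$ along curves. Then there is $\gamma\in[\frac12,1)$ such that $|f|^\gamma\le g$ wherever $|f|$ is small enough.

*Proof.* By symmetry, consider positive values of $f$. By (D1) we may assume that $f$ takes all small positive values. Let $g_0(t)=\inf\{g:f=t\}$, and select a definable curve on which $f=t$ and $g\le g_0(t)+t$. Then $1\le(g_0(t)+t)\|\pi'(t)\|$. Since $\pi$ is bounded, (D3) gives $\|\pi'(t)\|\le Ct^{-\gamma_0}$ with $\gamma_0\in[\frac12,1)$. Hence $g_0(t)\ge t^\gamma$ for any $\gamma\in(\gamma_0,1)$ and small $t$. ∎

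In the next lemma, $p$ plays the role of the derivative of $\phi$ with respect to $\log N$, and $S$ bounds its slope in the remaining variables. For smooth functions, statements of types (b) and (c) appear in [9,14], and (d) in [15].

**Lemma 2.** Let $N\ge N_0>0$, $\phi$, $p$, $S\ge0$ and a bounded map $\pi$ be definable on a set $Z$. Suppose that

$$|\phi'-pN'/N|\le S\|\pi'\|\quad\text{along curves.}\tag{2}$$

(a) There is $\gamma\in[\frac12,1)$ such that $|\phi|^\gamma\le S+N|p|$ wherever $|\phi|$ is small.

(b) For each $\Gamma>0$ there are a finite set $\Lambda\subset\mathbb Q$ and a constant $K$ with the following property. Every point with $\phi>0$, $S\le\Gamma\phi$ and $N$ large satisfies $|\log(N^\ell\phi)|\le K$ for some $\ell\in\Lambda$.

(c) Let $\ell\in\mathbb Q$, $K>0$ and $\Phi=N^\ell\phi$. For every sufficiently small rational $\epsilon>0$, the points with $|\Phi|\le K$ and $N$ large satisfy

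$$N^\ell|p+\ell\phi|\le N^{-\epsilon}(1+N^\ell S).\tag{3}$$

For each $\Phi_*\in\mathbb R$ there is $\gamma\in[\frac12,1)$ such that these points also satisfy

$$|\Phi-\Phi_*|^\gamma\le C(N^\ell S+N^{-\epsilon/2})\quad\text{if }|\Phi-\Phi_*|\text{ is small.}\tag{4}$$

(d) Only finitely many real numbers are limits of $\phi$ along sequences with $S+|p|\to0$.

*Proof.* (a) Apply Lemma 1 with the bounded map $(1/N,\pi)$.

(b) Let $I_N$ be the set of values of $\phi$ at the points with the given $N$, with $\phi>0$ and with $S\le\Gamma\phi$. For $t\in I_N$, select such a point with $\phi=t$, definably in $(N,t)$. By (2), $1\le\Gamma t\|\partial_t\pi\|$ for almost every $t\in I_N$. So (D2) gives $\int_{I_N}dt/t\le C$, uniformly in $N$. Each interval in (D4) therefore has positive finite endpoints with bounded ratio. By (D3), each endpoint is asymptotic to $cN^{-\ell}$ for some rational $\ell$.

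(c) Let $\varrho(N)$ be the supremum of $\min\{1,N^\ell|p+\ell\phi|/(1+N^\ell S)\}$ over the points with the given $N$ and $|\Phi|\le K$. Put $\varrho(N)=0$ if there are none. If $\varrho$ does not tend to zero, it has a positive limit. We can then select a definable curve, parametrized by $N$, on which the quotient stays away from zero.

On this curve $\Phi$ and $\pi$ are bounded, so $N\Phi'\to0$ and $N\pi'\to0$ by (D3). But (2) gives

$$N^\ell|p+\ell\phi|\le|N\Phi'|+N^\ell S\,\|N\pi'\|=o(1+N^\ell S),$$

a contradiction. Thus $\varrho\to0$, and (D3) yields (3).

By (2) and (3), along curves in the set in question,

$$|\Phi'|\le N^\ell S\|\pi'\|+\tfrac2\epsilon N^{-\epsilon/2}(1+N^\ell S)\,|(N^{-\epsilon/2})'|.$$

Lemma 1, with the bounded map $(N^{-\epsilon/2},\pi)$, gives (4).

(d) The set of limits is definable, so it suffices to show that it has measure zero. Fix $\bar N$. The selection argument of (b), applied to the bounded map $(N,\pi)$, shows that $\phi(\{N\le\bar N,\ S+|p|\le\varepsilon\})$ has measure at most $C(\bar N)\varepsilon$. By (D1), so does its closure. Hence the limits along sequences with bounded $N$ form a null set.

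For fixed $N$, the values of $\phi$ on $\{S\le\varepsilon\}$ likewise have measure at most $C\varepsilon$, with $C$ independent of $N$ and $\varepsilon$. Their endpoints in (D4) converge in $[-\infty,\infty]$ as $N\to\infty$. So the finite limits along sequences with $N\to\infty$ lie in a set of measure at most $C\varepsilon$, for every $\varepsilon>0$. ∎

### 2.2 Augmented Lagrangian and asymptotic stationary point

On $\mathcal C$, the augmented Lagrangian depends on $x$ only through $u=h(x)$:

$$\mathcal L_\beta(u,z)=G(y)+\langle\omega,u+\mathcal By\rangle+\tfrac\beta2\|u+\mathcal By\|^2 .$$

Its gradient in $u$ is $\lambda(u,z)=\omega+\beta(u+\mathcal By)$. We measure stationarity in $x$ by

$$\operatorname{res}(x,\lambda)=\sum_{i=1}^s\|x_i\|\operatorname{dist}\big(-\nabla_{x_i}h(x)^\top\lambda,\ \widehat{\mathcal N}_{\mathcal C_i}(x_i)\big).$$

The weights $\|x_i\|$, familiar from asymptotic critical values [15], make this measure invariant under rescalings of the blocks that preserve $N(x)$.

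**Definition 1.** A pair $(u^*,y^*)$ is an *asymptotic $\varepsilon$-stationary point* of (1), with multiplier $\lambda^*$, if

$$\nabla G(y^*)+\mathcal B^\top\lambda^*=0,\qquad\|u^*+\mathcal By^*\|\le\varepsilon,$$

and there are $x^j\in\mathcal C$ and $\lambda^j\to\lambda^*$ with $h(x^j)\to u^*$ and $\operatorname{res}(x^j,\lambda^j)\to0$.

If $\varepsilon=0$ and $x^j$ converges to a point with nonzero blocks, these conditions give the usual KKT conditions with limiting normal cones.

**Definition 2.** A *symmetry* is a tuple of matrices $(\xi_1,\dots,\xi_s)$ such that $\exp(t\xi_i)\mathcal C_i=\mathcal C_i$ and $h(\exp(t\xi_1)x_1,\dots,\exp(t\xi_s)x_s)=h(x)$ for all $t$ and $x$. A point $\theta$ is *balanced* if $\sum_i\langle\theta_i,\xi_i\theta_i\rangle=0$ for every symmetry.

## 3 Algorithm description and convergence analysis

The usual proof of global convergence combines sufficient decrease, a subgradient bound and the KŁ inequality on a compact set. Here these three steps show only that $N(x^k)$ has a limit in $(0,\infty]$. When the limit is infinite, we first show that the Lyapunov gap has order $N^{-\ell}$. We then separate each step into its radial and angular parts. After multiplying the gap by $N^\ell$, the radial contributions cancel to leading order. What remains is a second Lyapunov function, to which a KŁ argument applies.

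### 3.1 Algorithm description and the decrease properties

Let $x^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_s^k)$. Write $u^{k,i}=h(x^{k,i})$, $u^k=h(x^k)$, $N_k=N(x^k)$ and $J_i^k=\nabla_{x_i}h(x^{k,i-1})$.

> **Algorithm 1** (iADMMn with relaxation).
>
> Choose $x^{-1}=x^0\in\mathcal C$, $z^0$, a radius $R\in(0,\infty]$ and $\varepsilon_0>0$. For $k=0,1,\dots$:
>
> **1.** For $i=1,\dots,s$, set $\bar x_i^k=x_i^k+\alpha_i^k\Delta x_i^k$ and
> $$x_i^{k+1}\in\operatorname{Proj}_{\mathcal C_i}\Big(\bar x_i^k-\tfrac1{\kappa_i^k}(J_i^k)^\top\big(J_i^k\bar x_i^k+\mathcal By^k+\omega^k/\beta\big)\Big).\tag{5}$$
>
> **2.** Compute
> $$\begin{aligned}\tilde y&=\arg\min_y\ \langle\mathcal B^\top\omega^k+\nabla G(y^k),y\rangle+\tfrac\beta2\|u^{k+1}+\mathcal By\|^2+\tfrac{L_G}2\|y-y^k\|^2,\\ \tilde\omega&=\tau_1\omega^k+\tau_2\beta(u^{k+1}+\mathcal B\tilde y).\end{aligned}\tag{6}$$
>
> **3.** Put $\delta^{k+1}=(\tilde y,\tilde\omega)-z^k$ and $z^{k+1}=z^k+\eta_k\delta^{k+1}$, where
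> $$\eta_k=\begin{cases}1&\text{if }\|\delta^{k+1}\|\ge\varepsilon_0/\log(k+2),\\ \min\{1,R^2/N_{k+1}^2\}&\text{otherwise.}\end{cases}\tag{7}$$

For $R=\infty$ this is iADMMn [10] applied to (1). For $R<\infty$ the two methods agree as long as $N_k\le R$.

**Parameters.** Fix $0<\underline\kappa\le\bar\kappa$. We take $\alpha_i^0=0$ and allow any choice with

$$\underline\kappa\le\frac{\kappa_i^k}{\prod_{j\ne i}\|x_j^{k,i-1}\|^2}\le\bar\kappa,\qquad0\le\alpha_i^k\le\bar\alpha_i\sqrt{\kappa_i^{k-1}/\kappa_i^k}\quad(k\ge1),\tag{8}$$

subject to the following conditions.

- If $\mathcal C_i$ is convex, then $\kappa_i^k\ge\|J_i^k\|^2$ and $\bar\alpha_i<1$.
- Otherwise $(1-\nu)\kappa_i^k\ge\|J_i^k\|^2$ and $\bar\alpha_i<\sqrt\nu/2$, for a fixed $\nu\in(0,1)$.

These are rules for the user, not hypotheses on the run. Since $\|J_i^k\|\le C\prod_{j\ne i}\|x_j^{k,i-1}\|$, they can always be met. For $h(U,V)=UV$ without constraints, the constants $\|VV^\top\|$ and $\|U^\top U\|$ used in [10] are admissible.

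Let $\tau_1\in(0,1]$ and $\tau_2>0$ satisfy $\tau_0:=1-|\tau_1-\tau_2|>0$, and put

$$\mu=\frac{1-\tau_1}{\tau_2\beta},\qquad\chi=1+\beta\mu,\qquad C_1=\frac{(2+\tau_2)\tau_2}{\sigma_{\mathcal B}\beta},\qquad C_2=\frac{1+\chi\tau_2}{\tau_0}.$$

Note that $\chi\tau_2=1-\tau_1+\tau_2\ge\tau_0$. We require

$$2C_1(1+C_2^2)L_G^2<\bar L:=L_G+\beta\lambda_{\min}(\mathcal B^\top\mathcal B).\tag{9}$$

This holds for all large $\beta$. It has the form of the condition in [10], with different constants.

The natural increments of the method are

$$v_i^{k+1}=\sqrt{\kappa_i^k}\,\Delta x_i^{k+1}\quad(i\in[s]),\qquad v_0^{k+1}=\sqrt{\eta_k}\,\delta^{k+1},$$

with $v_i^k=0$ for $k\le0$.

**Update of $x_i$.** The next inequality is a nearly sufficient decrease property in the sense of [10,11]. We include its proof because we need the identities in it later.

**Proposition 1.** Let $(a_i,b_i)=(\beta/2,\ \beta\bar\alpha_i^2/2)$ if $\mathcal C_i$ is convex, and $(a_i,b_i)=(\beta\nu/4,\ \beta\bar\alpha_i^2)$ otherwise. Then $b_i<a_i$ and

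$$\mathcal L_\beta(u^{k,i},z^k)+a_i\|v_i^{k+1}\|^2\le\mathcal L_\beta(u^{k,i-1},z^k)+b_i\|v_i^k\|^2.$$

*Proof.* Write $\kappa=\kappa_i^k$, $A=J_i^k/\sqrt\kappa$, $M=I-A^\top A$, $v=v_i^{k+1}$ and $\lambda^{k,i}=\lambda(u^{k,i},z^k)$. Let $w=\sqrt\kappa(\bar x_i^k-x_i^k)$. Then $0\preceq M\preceq I$, and $w$ equals $v_i^k$ times a number in $[0,\bar\alpha_i]$.

Write the argument of the projection in (5) as $x_i^{k+1}+n/\sqrt\kappa$. Then $n\in\widehat{\mathcal N}_{\mathcal C_i}(x_i^{k+1})$ and

$$A^\top\lambda^{k,i}/\beta+n=-M(v-w).\tag{10}$$

Since $u^{k,i}-u^{k,i-1}=Av$, we obtain

$$\mathcal L_\beta(u^{k,i},z^k)-\mathcal L_\beta(u^{k,i-1},z^k)=\langle\lambda^{k,i},Av\rangle-\tfrac\beta2\|Av\|^2=-\beta\big(\langle n,v\rangle+Q(v,w)\big),\tag{11}$$

where $Q(v,w)=\frac12\|v\|^2+\frac12\langle Mv,v\rangle-\langle Mw,v\rangle$.

If $\mathcal C_i$ is convex, then $\langle n,v\rangle\ge0$, and we use $Q(v,w)\ge\frac12\|v\|^2-\frac12\|w\|^2$.

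Otherwise, comparing $x_i^{k+1}$ with $x_i^k$ in the projection gives $\|n\|\le\|n+v\|$, that is, $\langle n,v\rangle\ge-\frac12\|v\|^2$. Here $M\succeq\nu I$, so $Q(v,w)-\frac12\|v\|^2\ge\frac\nu4\|v\|^2-\|w\|^2$. ∎

**Update of $(y,\omega)$.** Let $\delta(u,z)=(\delta_y,\delta_\omega)$ be the displacement produced by (6) from an arbitrary pair $(u,z)$. Thus $\delta^{k+1}=\delta(u^{k+1},z^k)$, and the map $\delta$ is Lipschitz. Put $e(z)=\nabla G(y)+\chi\mathcal B^\top\omega$. From (6),

$$
\begin{aligned}
\nabla_y\mathcal L_\beta(u,z)&=-(L_GI+\beta\mathcal B^\top\mathcal B)\delta_y,\\
u+\mathcal By-\mu\omega&=\delta_\omega/(\tau_2\beta)-\mathcal B\delta_y,\\
e(z)&=-L_G\delta_y-\mathcal B^\top\delta_\omega/\tau_2 .
\end{aligned}\tag{12}
$$

By (9), we can fix $C_3>C_1$ with $2(C_1+C_3C_2^2)L_G^2<\bar L$. Define

$$P(u,z)=\mathcal L_\beta(u,z)-\tfrac\mu2\|\omega\|^2+\tfrac{C_3}{\tau_0}\|e(z)\|^2.$$

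**Proposition 2.** The sublevel sets of $P$ are compact. There is $a_0>0$ such that, for all $(u,z)$ and all $\eta\in(0,1]$,

$$P(u,z+\eta\,\delta(u,z))\le P(u,z)-a_0\eta\|\delta(u,z)\|^2.$$

*Proof.* Write $e=e(z)$. By the descent lemma and (12), the change of $\mathcal L_\beta-\frac\mu2\|\omega\|^2$, divided by $\eta$, is at most

$$-\big(1-\tfrac\eta2\big)\big(L_G\|\delta_y\|^2+\beta\|\mathcal B\delta_y\|^2\big)-(1-\eta)\langle\mathcal B\delta_y,\delta_\omega\rangle+\frac{\|\delta_\omega\|^2}{\tau_2\beta}\ \le\ -\frac{\bar L}2\|\delta_y\|^2+\frac{2+\tau_2}{2\tau_2\beta}\|\delta_\omega\|^2 .$$

The last line of (12) gives

$$\sigma_{\mathcal B}\|\delta_\omega\|^2\le2\tau_2^2(\|e\|^2+L_G^2\|\delta_y\|^2).\tag{13}$$

So the term in $\delta_\omega$ is at most $C_1(\|e\|^2+L_G^2\|\delta_y\|^2)$.

The new value of $e$ is

$$e^+=(1-\eta\chi\tau_2)e-\eta\chi\tau_2L_G\delta_y+\nabla G(y+\eta\delta_y)-\nabla G(y).$$

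Since $|1-\eta\chi\tau_2|\le1-\eta\tau_0$, we have $\|e^+\|\le(1-\eta\tau_0)\|e\|+\eta\tau_0C_2L_G\|\delta_y\|$. Convexity of the square gives $\|e^+\|^2-\|e\|^2\le\eta\tau_0(C_2^2L_G^2\|\delta_y\|^2-\|e\|^2)$. Altogether, $P$ decreases by at least

$$\eta\Big[\big(\tfrac{\bar L}2-(C_1+C_3C_2^2)L_G^2\big)\|\delta_y\|^2+(C_3-C_1)\|e\|^2\Big].$$

Together with (13), this proves the inequality.

For compactness, write

$$P=G(y)+\tfrac1{2\beta}\|\lambda(u,z)\|^2-\tfrac\chi{2\beta}\|\omega\|^2+\tfrac{C_3}{\tau_0}\|e\|^2.$$

From $\chi\mathcal B^\top\omega=e-\nabla G(y)$ and $\|\nabla G\|^2\le2L_G(G-\min G)$ we get

$$\frac\chi{2\beta}\|\omega\|^2\le\frac{\|e\|^2+2L_G(G(y)-\min G)}{\chi\sigma_{\mathcal B}\beta}.$$

We have $1/(\chi\sigma_{\mathcal B}\beta)<C_3/\tau_0$, because $\chi\tau_2\ge\tau_0$. We also have $2L_G<\chi\sigma_{\mathcal B}\beta$. Indeed, otherwise $\bar L\le L_G+\sigma_{\mathcal B}\beta\le3L_G$, while $1+C_2^2\ge2/(\chi\tau_2)$ makes the left side of (9) at least $8L_G^2/(\chi\sigma_{\mathcal B}\beta)\ge4L_G$.

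Hence $G(y)$, $e$ and $\lambda$ are bounded on each sublevel set, and therefore so are $y$, $\omega$ and $u$. ∎

**Starting point.** If a block vanishes, the other steps in (5) are undefined. We exclude this by requiring

$$P(u^0,z^0)<\min_zP(0,z).\tag{14}$$

For example, let $\mathcal B=-I$, $\tau_1=1$, $y^0=h(x^0)$ and $\omega^0=\nabla G(y^0)$. A minimizer of $P(0,\cdot)$ has $\delta=0$ by Proposition 2, hence $y=0$ and $e=0$ by (12). So (14) simply says that $G(h(x^0))<G(0)$.

### 3.2 Convergence analysis

From now on, the parameter conditions above and (14) hold. Put $b_0=0$, $a=\frac14\min_{0\le i\le s}(a_i-b_i)$, $P_k=P(u^k,z^k)$ and $\rho_k=\log N_k$. Define

$$D_k^2=\sum_{i=0}^s\|v_i^k\|^2,\qquad d_k^2=D_{k-1}^2+D_k^2+D_{k+1}^2,\qquad E_k=P_k+\sum_{i=0}^s\frac{a_i+b_i}2\|v_i^k\|^2+aD_{k-1}^2.$$

**Proposition 3.** The algorithm is well defined, the pairs $(u^{k,i},z^k)$ lie in $\{P\le P_0\}$, and $N(x^{k,i})\ge N_{\min}$ for some $N_{\min}>0$. Moreover,

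$$E_k-E_{k+1}\ge a\,d_k^2.\tag{15}$$

Thus $E_k$ decreases to a finite limit $E_\infty$, and $d_k\to0$. Finally, $N(x^{k,i})/N_k\to1$, and for large $k$,

$$\sum_{i=1}^s\frac{\|\Delta x_i^{k+1}\|}{\|x_i^k\|}+|\Delta\rho_{k+1}|\le C\,\frac{D_{k+1}}{N_k}.\tag{16}$$

*Proof.* The difference $P-\mathcal L_\beta$ does not depend on $u$. So, as long as the steps are defined, Propositions 1 and 2 give

$$P_{k+1}-P_k\le-\sum_{i=0}^s\big(a_i\|v_i^{k+1}\|^2-b_i\|v_i^k\|^2\big),$$

which implies (15). Summing over only the first $i$ blocks gives $P(u^{k,i},z^k)\le E_k\le E_0=P_0$.

By (14), the compact set $\{P\le P_0\}$ contains no point with $u=0$. Since $\|h(x)\|\le CN(x)$, we get $N(x^{k,i})\ge N_{\min}$, and the next step is defined.

By (8), $\sqrt{\kappa_i^k}\|x_i^k\|\asymp N(x^{k,i-1})$. Hence $\|\Delta x_i^{k+1}\|/\|x_i^k\|\le CD_{k+1}/N(x^{k,i-1})\to0$. The remaining claims follow. ∎

We now set up Lemma 2. Let $\mathbb B$ be a closed ball containing all $z^k$, and let

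$$Z=\big\{(N,\theta,z,n):\ N\ge N_{\min},\ z\in\mathbb B,\ \theta_i\in\mathcal C_i,\ \|\theta_i\|=1,\ n_i\in\widehat{\mathcal N}_{\mathcal C_i}(\theta_i)\big\}.$$

On $Z$, put $u=Nh(\theta)$, $\lambda=\lambda(u,z)$ and $g_i=\nabla_{x_i}h(\theta)^\top\lambda+n_i$. Let $\Pi_i$ be the orthogonal projection onto $\theta_i^\perp$. Define

$$\pi=(\theta,z),\quad\phi=P(u,z)-E_\infty,\quad p=\langle\lambda,u\rangle,\quad S=N\sum_{i=1}^s\|\Pi_ig_i\|+C_4\|\delta(u,z)\|.$$

All these objects are definable.

Along a curve in $Z$ we have $\theta_i'\perp\theta_i$. We also have $\theta_i'\perp n_i$, since both $\theta_i'$ and $-\theta_i'$ are tangent to $\mathcal C_i$. Hence $\langle\lambda,u'\rangle=pN'/N+N\sum_i\langle\Pi_ig_i,\theta_i'\rangle$. By (12) and the Lipschitz continuity of $e$, the contribution of $z'$ to $\phi'$ has absolute value at most $C_4\|\delta(u,z)\|\|z'\|$, for a suitable constant $C_4$. With this choice, (2) holds.

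Since $\mathcal C_i$ is a cone, $n_i\perp\theta_i$, and so

$$Ng_i=p\,\theta_i+N\Pi_ig_i.\tag{17}$$

The angular parts of the increments are $\hat v_i^k=\Pi_i^kv_i^k$ for $i\in[s]$, where $\Pi_i^k$ projects onto $(\theta_i^k)^\perp$. We also set $\hat v_0^k=v_0^k$. Define $\hat D_k$, $\hat d_k$ and $\hat E_k$ like $D_k$, $d_k$ and $E_k$, with $\hat v$ in place of $v$.

**Proposition 4 (Angular decrease).** There are normals $n^k$ such that $(N_k,\theta^k,z^k,n^k)\in Z$ and the values $\phi_k,p_k,S_k$ at these points satisfy, for large $k$,

$$\hat E_{k+1}-\hat E_k\le p_k\,\Delta\rho_{k+1}-a\,\hat d_k^2+Cd_k^2/N_k,\tag{18}$$

$$|p_k|\le CN_kd_k,\qquad S_k\le C(N_k\hat d_k+d_k),\qquad\|\Delta\theta^{k+1}\|\le C\hat d_k/N_k,\tag{19}$$

$$\|v_i^{k+1}\|\le\bar\alpha_i\|v_i^k\|+\hat d_k+C(|p_k|+d_k)/N_k\qquad(i\in[s]).\tag{20}$$

*Proof.* Fix a large $k$ and a block $i$, and keep the notation of Proposition 1. Abbreviate

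$$N=N_k,\quad D=D_k+D_{k+1},\quad x=x_i^k,\quad x^+=x_i^{k+1},\quad\vartheta=\theta_i^{k+1},\quad\Pi=\Pi_i^{k+1}.$$

Decompose $v=\hat v+v_r\vartheta$ and $w=\hat w+w_r\vartheta$, where $\hat v=\Pi v$ and $\hat w=\Pi w$. By (16), $\|\Pi-\Pi_i^k\|=O(D/N)$, so

$$\|\hat w\|\le\bar\alpha_i\|\hat v_i^k\|+O(D^2/N).\tag{21}$$

Also $\hat v=-\sqrt\kappa\,\Pi x$. The angle between $x$ and $x^+$ is small, and its sine is $\|\hat v\|/(\sqrt\kappa\|x\|)$. This gives the last estimate in (19).

*The radial direction is almost in the kernel of $A$.* The vector $J_i^kx^+=u^{k,i}$ is bounded, while $\sqrt\kappa\|x^+\|\asymp N$. Therefore

$$A\vartheta=O(1/N),\qquad M\vartheta=\vartheta+O(1/N).\tag{22}$$

In particular, $Av=O(\|\hat v\|+D/N)$. This holds for every block, and $\|\Delta z^{k+1}\|\le\|v_0^{k+1}\|$. With $\lambda^k=\lambda(u^k,z^k)$, it follows that

$$\|u^{k,i}-u^k\|+\|\lambda^{k,i}-\lambda^k\|+\|\lambda^{k,i}-\lambda^{k+1}\|=O(\hat D_{k+1}+D/N).\tag{23}$$

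*Radial equation.* Take the inner product of (10) with $\vartheta$. Using $n\perp\vartheta$, (22) and (23), we obtain

$$v_r-w_r=-\frac{p_k}{\beta\sqrt\kappa\|x^+\|}+O(D/N).\tag{24}$$

This proves (20) and the first estimate in (19).

*Proof of (18).* By (22),

$$Q(v,w)=Q(\hat v,\hat w)+(v_r-w_r)v_r+O(D^2/N).$$

We have $\log(\|x^+\|/\|x\|)=v_r/(\sqrt\kappa\|x^+\|)+O(D^2/N^2)$, and $p_k$ is bounded. So (24) gives

$$-\beta(v_r-w_r)v_r=p_k\log(\|x^+\|/\|x\|)+O(D^2/N).$$

Next, $\langle n,v\rangle=\langle n,\hat v\rangle$, which is nonnegative if $\mathcal C_i$ is convex. If $\mathcal C_i$ is not convex, compare $x^+$ in the projection with $tx\in\mathcal C_i$, where $t=\|x^+\|/\langle x,\vartheta\rangle=1+O(D/N)$. Since $\sqrt\kappa(x^+-tx)=t\hat v$, we get $\|n\|\le\|n+t\hat v\|$. Hence $\langle n,\hat v\rangle\ge-\frac t2\|\hat v\|^2$.

Insert these estimates into (11). Bound $Q(\hat v,\hat w)$ as in Proposition 1, and use (21). The result is

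$$P(u^{k,i},z^k)-P(u^{k,i-1},z^k)\le p_k\log\frac{\|x_i^{k+1}\|}{\|x_i^k\|}-a_i\|\hat v_i^{k+1}\|^2+b_i\|\hat v_i^k\|^2+O(D^2/N).$$

Summing over $i$ and adding Proposition 2 gives (18), by the computation that gave (15).

*Bound on $S_k$.* By (8), $A$ is a positive multiple of $\nabla_{x_i}h(\theta^{k,i})$, with a factor bounded above and away from zero. Multiply (10) by $\beta$ and divide by this factor. Let $n_i^{k+1}$ be the resulting multiple of $n$.

Now apply $\Pi$, and replace $(\theta^{k,i},\lambda^{k,i})$ by $(\theta^{k+1},\lambda^{k+1})$. By (16) and (21)–(23),

$$\|\Pi g_i^{k+1}\|\le C(\hat D_k+\hat D_{k+1}+D/N).$$

Since $\delta$ is Lipschitz and $\eta_k\ge\min\{1,R^2/N_{k+1}^2\}$, we also have

$$\|\delta(u^{k+1},z^{k+1})\|\le C\|\delta^{k+1}\|\le CN_{k+1}\|v_0^{k+1}\|.\tag{25}$$

Shifting the index gives the bound on $S_k$. ∎

Put $\Psi_k=E_k-E_\infty$. By the definitions and (15),

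$$\phi_k\le\Psi_k\le\phi_k+Cd_k^2,\qquad ad_k^2\le\Psi_k,\qquad|\phi_k|\le C\Psi_k.\tag{26}$$

**Proposition 5.** Either $\sum_k(\|\Delta x^k\|+\|\Delta z^k\|)<\infty$, or $N_k\to\infty$ and $\Psi_k\asymp N_k^{-\ell}$ for some rational $\ell>0$.

*Proof.* If some $\Psi_k$ vanishes, the sequence is eventually constant by (15). So assume that $\Psi_k>0$ for all $k$. All estimates below are for large $k$.

*Step 1: $N_k$ has a limit.* Lemma 2(a), (19) and (26) give $\Psi_k^\gamma\le CN_k^2d_k$. By concavity, (15) and (16),

$$\Psi_k^{1-\gamma}-\Psi_{k+1}^{1-\gamma}\ge c\,d_k/N_k^2\ge c\,|N_{k+1}^{-1}-N_k^{-1}|.$$

Hence $1/N_k$ converges. If its limit is positive, then $\sum d_k<\infty$. In that case (16) shows that each $\|x_i^k\|$ is bounded and that $x^k$ has finite length. So does $z^k$, since $\|\Delta z^k\|\le D_k$.

Otherwise $N_k\to\infty$, and summing the last display gives

$$\Psi_k\ge cN_k^{-1/(1-\gamma)}.\tag{27}$$

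*Step 2: a candidate exponent.* Call $k$ *$\Gamma$-slow* if $N_kd_k\le\Gamma\Psi_k$. If $k$ is not $\Gamma$-slow, then (15) and (16) give

$$\log\Psi_{k+1}-\log\Psi_k\le-ad_k^2/\Psi_k\le-c_1\Gamma|\Delta\rho_{k+1}|,\tag{28}$$

with $c_1>0$ independent of $\Gamma$.

If $k$ is $\Gamma$-slow and large, then $d_k^2=o(\Psi_k)$. So $\Psi_k/2\le\phi_k\le\Psi_k$, and $S_k\le C\Gamma\phi_k$ by (19). Lemma 2(b) provides a finite set $\Lambda_\Gamma\subset\mathbb Q$ and a constant $K_\Gamma$ such that every large $\Gamma$-slow index satisfies

$$|\log\Psi_k+\ell'\rho_k|\le K_\Gamma\quad\text{for some }\ell'\in\Lambda_\Gamma.\tag{29}$$

Take $\Gamma_1=2/(c_1(1-\gamma))$. There are infinitely many $\Gamma_1$-slow indices, since otherwise (28) would give $\Psi_k\le CN_k^{-2/(1-\gamma)}$, contrary to (27). Thus there is a rational $\ell$ such that $\psi_k:=\log\Psi_k+\ell\rho_k$ satisfies $|\psi_k|\le K_{\Gamma_1}$ infinitely often. As $\Psi_k\to0$, we have $\ell>0$.

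*Step 3: $\psi_k$ is bounded.* Let $\Gamma_2=\ell/c_1$ and $K=1+\max\{K_{\Gamma_1},K_{\Gamma_2}\}$. By (29), a large $\Gamma_2$-slow index has $|\psi_k|\le K-1$ if $\ell'=\ell$. If $\ell'\ne\ell$, it has $|\psi_k|>K+1$, because $\rho_k\to\infty$.

So a large index with $K\le|\psi_k|\le K+1$ is not $\Gamma_2$-slow, and (28) gives $\psi_{k+1}\le\psi_k$. For every large $k$ we also have $\psi_{k+1}-\psi_k\le\ell|\Delta\rho_{k+1}|\le1$. Hence, from some index on, $\psi_k$ cannot leave $(-\infty,K+1]$ and cannot leave $(-\infty,-K]$. Since $|\psi_k|\le K-1$ infinitely often, we have $-K<\psi_k\le K+1$ for all large $k$. ∎

**Theorem 1 (Convergence of the directions).** Let Assumption 1, the parameter conditions of Section 3.1 and (14) hold, and let $R\in(0,\infty]$. Then the directions $\theta_i^k=x_i^k/\|x_i^k\|$ have finite length and converge to some $\theta^*$. Exactly one of the following cases occurs.

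- **Case I.** The sequence $(x^k,y^k,\omega^k)$ has finite length, and all blocks of the limit $x^*$ are nonzero.
- **Case II.** The limit $\theta^*$ is balanced, $h(\theta^*)=0$, and for some rational $\ell>0$,

$$\prod_{i=1}^s\|x_i^k\|\asymp k^{1/(\ell+2)},\qquad E_k-E_\infty\asymp k^{-\ell/(\ell+2)},\qquad\sum_k\frac{\hat d_k}{N_k}<\infty.$$

*Proof.* The first alternative of Proposition 5 gives Case I, because $N_k\ge N_{\min}$. The directions then have finite length as well. Assume the second alternative, and take $k$ large throughout. Define

$$\Phi_k=N_k^\ell\phi_k,\qquad X_k=N_k^{\ell+1}d_k,\qquad Y_k=N_k^{\ell+1}\hat d_k,\qquad t_k=N_k^{-\ell-2}.$$

Thus $d_k/N_k=t_kX_k$ and $N_k^\ell d_k^2=t_kX_k^2$, and likewise for $\hat d_k$ and $Y_k$. By (26), $\Phi_k$ is bounded. Fix $\epsilon\le\min\{1,\ell\}$ as in Lemma 2(c). By (19),

$$N_k^\ell|p_k|\le CX_k,\qquad N_k^\ell S_k\le C(Y_k+X_k/N_k)\le CX_k.\tag{30}$$

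*Step 1: $X_k\ge c$.* Suppose that $X_k\to0$ along a subsequence. Then (3) and (30) give $\Phi_k\to0$ along it. But (26) gives $\Phi_k\ge N_k^\ell\Psi_k-Ct_kX_k^2\ge c$, a contradiction. Consequently, (3) yields

$$N_k^\ell|p_k+\ell\phi_k|\le CN_k^{-\epsilon}X_k.\tag{31}$$

*Step 2: a second Lyapunov function.* Let $\hat\Phi_k=N_k^\ell(\hat E_k-E_\infty)$, so that $0\le\hat\Phi_k-\Phi_k\le Ct_kY_k^2$. By (16) and (18),

$$
\begin{aligned}
N_{k+1}^{-\ell}(\hat\Phi_{k+1}-\hat\Phi_k)&=\hat E_{k+1}-\hat E_k+\big(1-\exp(-\ell\Delta\rho_{k+1})\big)(\hat E_k-E_\infty)\\
&\le(p_k+\ell\phi_k)\Delta\rho_{k+1}-a\hat d_k^2+Cd_k^2/N_k .
\end{aligned}
$$

Using (31) and $N_{k+1}/N_k\to1$, we get

$$\hat\Phi_{k+1}-\hat\Phi_k\le t_k\big(-\tfrac a2Y_k^2+CN_k^{-\epsilon}X_k^2\big).$$

On the other hand, concavity, (15) and $\Psi_k\asymp N_k^{-\ell}$ give

$$\Psi_k^{\epsilon/(2\ell)}-\Psi_{k+1}^{\epsilon/(2\ell)}\ge c\,t_kN_k^{-\epsilon/2}X_k^2,$$

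which absorbs the positive term. Set

$$H_k=\hat\Phi_k+\Psi_k^{\epsilon/(2\ell)},\qquad W_k=Y_k+N_k^{-\epsilon/4}X_k.$$

Then

$$H_k-H_{k+1}\ge c\,t_kW_k^2>0.\tag{32}$$

*Step 3: finite length.* The sequence $H_k$ is bounded below, so it decreases to some $\Phi_*$. By (32), $t_kY_k^2\to0$, and hence $\Phi_k\to\Phi_*$.

By (30) and Step 1, $N_k^\ell S_k+N_k^{-\epsilon/4}\le CW_k$. With the exponent $\gamma$ of (4), we therefore have

$$0<H_k-\Phi_*\le|\Phi_k-\Phi_*|+Ct_kY_k^2+CN_k^{-\epsilon/2}\le C(W_k^{1/\gamma}+W_k^2).$$

It follows that $(H_k-\Phi_*)^\gamma\le CW_k$. For $W_k\le1$ this uses $\gamma\ge\frac12$, and for $W_k>1$ it uses $H_k\to\Phi_*$. By concavity and (32),

$$(H_k-\Phi_*)^{1-\gamma}-(H_{k+1}-\Phi_*)^{1-\gamma}\ge c\,t_kW_k.$$

Therefore

$$\sum_kt_kW_k<\infty,\qquad\text{and in particular}\qquad\sum_k\hat d_k/N_k<\infty.\tag{33}$$

By (19), $\theta^k$ has finite length. Its limit satisfies $h(\theta^*)=\lim u^k/N_k=0$.

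*Step 4: the growth rate.* Step 1 and (15) give $\Psi_k-\Psi_{k+1}\ge c\Psi_k^{2+2/\ell}$. By convexity, $\Psi_k^{-1-2/\ell}$ increases by at least a positive constant at each step. Hence $N_k^{\ell+2}\ge ck$.

For the reverse bound, let $\Sigma_k=N_k^{-1}\sum_{i=0}^s\|v_i^k\|$, and fix $\bar\alpha\in(\max_i\bar\alpha_i,1)$. By (31), $N_k^\ell|p_k|\le C(1+W_k)$. So (20) and $\|v_0^{k+1}\|\le\hat d_k$ give

$$\Sigma_{k+1}\le\bar\alpha\Sigma_k+Ct_k(1+W_k).$$

Sum this inequality, and use (33) and $|\Delta\rho_k|\le C\Sigma_k$. We obtain a constant $C_5$ such that, for all large $j<k$,

$$\rho_k-\rho_j\le C_5+C_5\sum_{l=j}^kt_l .$$

Given a large $k$, let $j<k$ be the last index with $\rho_j\le\rho_k-C_5-1$. It exists and tends to infinity with $k$. For $j\le l\le k$ we then have $\rho_l\ge\rho_k-C_5-2$. Hence $1\le C_5\sum_{l=j}^kt_l\le CkN_k^{-\ell-2}$.

Thus $N_k^{\ell+2}\asymp k$, which also gives the order of $\Psi_k$.

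*Step 5: the limit is balanced.* Now $t_k\asymp1/k$, so (33) forces $W_k\to0$ along a subsequence. Along it, $t_kX_k^2\to0$, so $\Phi_*>0$ by (26). Also $N_k^\ell S_k\to0$, and (3) gives $N_k^\ell p_k\to-\ell\Phi_*$. By (17),

$$N_k^{\ell+1}g_i^k\to-\ell\Phi_*\theta_i^*\qquad(i\in[s]).$$

Let $\xi$ be a symmetry. Differentiating its defining relations gives $\sum_i\nabla_{x_i}h(\theta^k)\xi_i\theta_i^k=0$ and $\langle n_i^k,\xi_i\theta_i^k\rangle=0$. Hence $\sum_i\langle g_i^k,\xi_i\theta_i^k\rangle=0$. Multiplying by $N_k^{\ell+1}$ and passing to the limit shows that $\theta^*$ is balanced. ∎

**Theorem 2 (Global convergence).** Suppose that the conditions of Theorem 1 hold and that $R<\infty$. Then

$$\sum_k\big(\|\Delta\theta^k\|+\|\Delta y^k\|+\|\Delta\omega^k\|\big)<\infty,$$

and $(h(x^k),y^k,\omega^k)$ converges to a point $(u^*,y^*,\omega^*)$ with $u^*+\mathcal By^*=\mu\omega^*$. The pair $(u^*,y^*)$ is an asymptotic $\mu\|\omega^*\|$-stationary point of (1), with multiplier $\chi\omega^*$. In particular, it is exactly feasible when $\tau_1=1$.

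In Case I, $\operatorname{res}(x^k,\lambda^k)\to0$, and all these conclusions also hold for $R=\infty$. In Case II,

$$\frac1k\sum_{j=k}^{2k}\operatorname{res}(x^j,\lambda^j)^2=O\big(k^{-2\ell/(\ell+2)}\big).\tag{34}$$

We make three comments before the proof.

- The damping does not force convergence by making the steps summable. In Case II, $\eta_k\asymp k^{-2/(\ell+2)}$, so $\sum\eta_k=\infty$.
- Both branches of (7) are used. The second turns (33) into a bound on the length of $(y^k,\omega^k)$. The first rules out short excursions of $h(x^k)$, which the slowly moving $y^k$ would not register.
- By Theorem 1, the sequence $(x^k,y^k,\omega^k)$ of the unmodified method has at most one limit point, for every $\tau_1\in(0,1]$. For problem (1) and our parameter range, this answers the question in [10].

*Proof.* By (17) and (19), for large $k$,

$$\operatorname{res}(x^k,\lambda^k)\le N_k\sum_i\|g_i^k\|\le S_k+s|p_k|\le CN_kd_k.\tag{35}$$

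In Case I we have $N_kd_k\to0$. So the residual tends to zero, and $\delta^k\to0$ by (25).

Consider Case II. If the first branch of (7) is taken at iteration $k$, then

$$\frac{\varepsilon_0^2}{\log^2(k+2)}\le\|v_0^{k+1}\|^2\le\frac{\Psi_k}a\le Ck^{-\ell/(\ell+2)}.$$

This fails for large $k$, so eventually only the second branch is taken. It follows that $\delta^k\to0$ and that

$$\|\Delta z^{k+1}\|=\sqrt{\eta_k}\,\|v_0^{k+1}\|\le R\,\hat d_k/N_{k+1}.$$

By (33), $z^k$ has finite length. Moreover, (15) and Theorem 1 give

$$\frac1k\sum_{j=k}^{2k}N_j^2d_j^2\le\frac Ck\,N_k^2\Psi_k\le Ck^{-2\ell/(\ell+2)}.\tag{36}$$

Together with (35), this proves (34).

In both cases $z^k\to z^*$ and $\delta(u^{k+1},z^k)\to0$. The second line of (12) gives $u^k\to\mu\omega^*-\mathcal By^*$, and so $\lambda^k\to\chi\omega^*$. The third line gives $\nabla G(y^*)+\chi\mathcal B^\top\omega^*=0$. Finally, $\operatorname{res}(x^k,\lambda^k)\to0$ along a subsequence, as Definition 1 requires. ∎

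## 4 Applications

Take $\mathcal B=-I$, $\tau_1=1$, $y^0=h(x^0)$ and $\omega^0=\nabla G(y^0)$. Problem (1) then minimizes $G$ over $h(\mathcal C)$, a set that need not be closed. Let $\Theta_*$ be the minimum of $G$ over the closure of $h(\mathcal C)$.

**Corollary 1.** Suppose that $\Theta_*<G(0)$ and $R<\infty$. There is $\varepsilon>0$ such that, in every run with $G(h(x^0))<\Theta_*+\varepsilon$, the sequences $h(x^k)$ and $y^k$ converge to a global minimizer of $G$ over the closure of $h(\mathcal C)$. If (1) has no solution, all these runs are in Case II.

*Proof.* Fix $\bar c\in(\Theta_*,G(0))$. All runs with $P_0=G(h(x^0))\le\bar c$ satisfy (14) and stay in $\{P\le\bar c\}$. So one choice of $N_{\min}$, $\mathbb B$ and $Z$ serves for all of them. Let $\mathcal V$ be the finite set given by Lemma 2(d), applied with $P$ in place of $\phi$.

The proof of Theorem 2 shows that $S_k+|p_k|\to0$ along a subsequence. Also $P_k\to G(u^*)$. Hence $G(u^*)\in\mathcal V\cap[\Theta_*,P_0]$. Choose $\varepsilon\le\bar c-\Theta_*$ such that $\mathcal V$ does not meet $(\Theta_*,\Theta_*+\varepsilon)$. Then $G(u^*)=\Theta_*$. In Case I, the limit $(x^*,y^*)$ would solve (1). ∎

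For CP decomposition with $G(y)=\frac12\|y-T\|^2$, the closure of $h(\mathcal C)$ consists of the tensors of border rank at most $r$. Theorem 2 says that the fitted tensors converge for every $T$, from every start with $\|h(x^0)-T\|<\|T\|$. Corollary 1 says that, for $T\ne0$, the limit is a best border-rank approximation if the start is good enough. By [4], Case II occurs for a set of tensors $T$ of positive volume, already for $r=2$ and format $2\times2\times2$. The diverging terms behave as follows.

**Corollary 2.** Consider an unconstrained CP run in Case II. Each rank-one term $x_{1j}^k\otimes\dots\otimes x_{sj}^k$, divided by $N_k$, converges to a tensor $T_j$. The $T_j$ sum to zero, and at least two are nonzero. Each term with $T_j\ne0$ has norm of exact order $k^{1/(\ell+2)}$.

*Proof.* We have $T_j=\theta_{1j}^*\otimes\dots\otimes\theta_{sj}^*$ and $\sum_jT_j=h(\theta^*)=0$. Multiplying column $j$ of one block by $\exp(t)$, and that of another block by $\exp(-t)$, defines a symmetry. Since $\theta^*$ is balanced, $\|\theta_{ij}^*\|$ does not depend on $i$. As $\|\theta_1^*\|=1$, some $T_j$ is nonzero, and therefore at least two are. The growth rate is that of $N_k$. ∎

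Balancedness can also exclude Case II. For the unconstrained coupling $h(U,V)=UV$ used in [10], a balanced pair satisfies $U^\top U=VV^\top$. Then $\|UV\|_F=\|U^\top U\|_F$, so $h$ has no balanced zero with $U\ne0$. Thus the whole sequence of iADMMn converges for this coupling, without regularization of $U$ and $V$.

## 5 Conclusion

For multilinear couplings, bounded iterates are not needed for the convergence of the inertial ADMM. The directions of the blocks converge, divergence follows an exact power law, and with the relaxation (7) the fitted model and the multiplier converge for all data.

Three questions remain open. We have not determined whether $(y^k,\omega^k)$ always converges in Case II when $R=\infty$. Our analysis does not cover exact Lipschitz steps that violate the lower bound in (8). Finally, the proof does not compute $\ell$, which may depend on the run.
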